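# Exact Variance and Asymptotic Normality of the k-Nearest-Neighbor Divergence Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $k$-nearest-neighbor ($k$-NN) divergence estimator of Wang, Kulkarni, and Verdú is analyzed for fixed $k$ and sample sizes $n,m$ that grow at unrelated rates. The densities $p,q$ need only satisfy logarithmic moment conditions. We give a necessary and sufficient condition for the variance to be asymptotic to $\sigma_1^2/n+\sigma_2^2/m$, with explicit constants, and show that it implies asymptotic normality. For log-concave $q$, the condition is exactly $\int p^2/q<\infty$. For general $q$, an additional squared logarithmic weight in this integral suffices, and no smaller power does. Slower polynomial rates of the variance are also characterized.

**Index Terms**—Central limit theorem, chi-square divergence, Kullback–Leibler divergence, nearest neighbor, universal estimation, variance.

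## I. INTRODUCTION

### A. Estimation of Divergence From Two Samples

Let $P\ll Q$ be probability distributions on $\mathbb R^d$ with densities $p$ and $q$, and put $w=p/q$. Their divergence is

$$D=D(p\|q)=\int p(x)\log w(x)\,dx. \tag{1}$$

We observe independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, i.i.d. from $P$ and $Q$ respectively. Fix $k\ge1$. Let $\rho_i$ be the Euclidean distance from $X_i$ to its $k$th nearest neighbor among the other $X$'s, and $\nu(x)$ the distance from $x$ to its $k$th nearest neighbor among the $Y$'s. Wang, Kulkarni, and Verdú [17] introduced

$$\hat D=\frac dn\sum_{i=1}^n\log\frac{\nu(X_i)}{\rho_i}+\log\frac m{n-1}. \tag{2}$$

They call $(p,q)$ *$\mu$-regular* if $\log p(X_1)$, $\log q(X_1)$, $\log|X_1-X_2|$, and $\log|X_1-Y_1|$ have finite absolute moments of some order above $\mu$. Their main result states that $\hat D$ is mean-square consistent for 2-regular pairs. It gives no rate and no limit law. This paper determines the size and the law of the fluctuations of $\hat D$.

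### B. Earlier Analyses of Nearest Neighbor Methods

Gaps in the early consistency proofs were pointed out in [14]. Bulinski and Dimitrov [5] proved mean-square consistency of (2) under moment conditions on maximal functions of the densities. The best variance bound for (2) known to us is due to Zhao and Lai [18, Th. 3]:

$$\operatorname{Var}\hat D=O\big(n^{-1}+m^{-1}\log^4m\,\log^2(n+m)\big).$$

Their hypotheses include almost everywhere continuity, polynomial moments, boundedness of $q$ and of $p/q$, and $n\log m/m\to\infty$.

For smooth densities, Moon and Hero [13] and Berrett and Samworth [1] proved central limit theorems for weighted estimators with growing $k$. The estimator of [1] attains the efficient variance $n^{-1}\operatorname{Var}\log w(X_1)+m^{-1}(\int p^2/q-1)$. Fixed-$k$ limit theorems for one-sample statistics appear in [3], [7], [15], and for matching estimators in [6].

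We borrow several devices. Passing from the volume of a ball to its probability, with maximal functions controlling the error, follows [2], [8]. Clipping the logarithm follows [7], and conditioning on the second sample follows [1]. We also use Stone's cones [16], the Efron–Stein inequality as in [18], and localization at Lebesgue points as in [9].

### C. The Two-Sample Difficulty

A single $X_j$ affects a bounded number of the distances $\rho_i$. A single $Y_j$ can affect arbitrarily many of the distances $\nu(X_i)$, especially where $p/q$ is large. We show that this effect is governed, from above and from below, by one deterministic smoothing of the density ratio. This yields necessary and sufficient conditions that require neither smoothness nor a bound on $p$, $q$, or $p/q$.

### D. Paper Organization

Section II states the main theorems. Section III gives explicit conditions, shows that they are sharp, and treats the bias. Section IV contains examples. All proofs are in the Appendix.

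## II. ANALYSIS

Let $X\sim P$ and $Y\sim Q$ be independent of the samples. Limits are taken as $\min(n,m)\to\infty$. Put

$$L(x)=1+|\log p(x)|+|\log q(x)|+\log(1+|x|). \tag{3}$$

*Definition 1:* The pair $(p,q)$ is *admissible* if $\mathbb EL(X)^2<\infty$ and $\mathbb E[\log(1+|Y|)]^\epsilon<\infty$ for some $\epsilon>0$.

By Fubini's theorem, every 2-regular pair is admissible.

Let $B(x,r)$ be the closed ball of radius $r$ about $x$, $v(r)$ its volume, and $\psi$ the digamma function. For a locally finite set $\mathcal S$, put $\xi(x,\mathcal S)=\log v(r)-\psi(k)$, where $r$ is the $k$-NN distance from $x$ to $\mathcal S$. With $\Pi$ a unit-rate Poisson process on $\mathbb R^d$, define

$$\alpha=\psi'(k)-1+\int\mathbb E\big[\xi(0,\Pi\cup\{z\})\,\xi(z,\Pi\cup\{0\})\big]dz, \tag{4}$$

$$\beta=\int\mathbb E\big[\xi(0,\Pi)\,\xi(z,\Pi)\big]dz. \tag{5}$$

These constants depend only on $k$ and $d$. Lemma 6 shows that they are finite, with $\alpha\ge0$ and $\beta>1$. For $k=1$, $\alpha$ is the constant $\chi_d$ of [7]. Set

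$$\sigma_1^2=\operatorname{Var}\log w(X)+\psi'(k)+\alpha,\qquad \sigma_2^2=\beta\int\frac{p^2}{q}-1\in(0,\infty]. \tag{6}$$

The first theorem strengthens the conclusion of [17, Th. 2] under weaker hypotheses.

*Theorem 1:* Let $(p,q)$ be admissible. Then $\mathbb E\hat D\to D$ and

$$\operatorname{Var}\hat D=\frac{\sigma_1^2+o(1)}n+\tau_m, \tag{7}$$

where $\tau_m=\operatorname{Var}\mathbb E[\hat D\mid Y_1,\dots,Y_m]$ does not depend on $n$. Moreover, for a constant $C$ and all large $m$,

$$\tau_m\le\frac Cm\Big(1+\mathbb E\big[\min(w(X),m)L(X)^2\big]\Big),\qquad\liminf_{m\to\infty}m\tau_m\ge\sigma_2^2. \tag{8}$$

In particular, $\hat D$ is mean-square consistent, and $m\operatorname{Var}\hat D\to\infty$ whenever $\int p^2/q=\infty$.

The behavior of $\tau_m$ is decided by the functions

$$h_m(y)=d\,m\int\!\!\int_{|x-y|}^\infty\big(1-Q(B(x,r))\big)^{m-1}\frac{dr}r\,P(dx). \tag{9}$$

They do not depend on $k$. Below, $\|\cdot\|_r$ is the norm of $L^r(Q)$.

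*Theorem 2:* Let $(p,q)$ be admissible. Then $h_m\to w$ in $L^1(Q)$, and the following hold.

(a) For $0<\theta\le1$, $\operatorname{Var}\hat D=O(n^{-1}+m^{-\theta})$ if and only if $\|h_m\|_2^2=O(m^{1-\theta})$.

(b) We have $\sigma_2^2<\infty$ and

$$\operatorname{Var}\hat D=(1+o(1))\Big(\frac{\sigma_1^2}n+\frac{\sigma_2^2}m\Big) \tag{10}$$

if and only if $h_m$ converges in $L^2(Q)$.

(c) Whenever the conditions in (b) hold,

$$\frac{\hat D-\mathbb E\hat D}{\sqrt{\sigma_1^2/n+\sigma_2^2/m}}\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,1). \tag{11}$$

We do not determine the limit law in general when the conditions in (b) fail. Theorem 4 shows that it need not be normal.

## III. EXPLICIT CONDITIONS

### A. Conditions on the Density Ratio

Call $Q$ *reverse doubling* if there are $b\in(0,1)$ and $c,\theta>0$ such that

$$Q(B(x,tr))\le c\,t^\theta Q(B(x,r))\quad\text{whenever }0<t\le1\text{ and }Q(B(x,r))\le b. \tag{12}$$

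Latała [11] proved that $\mu(tB)\le C_b\,t\,\mu(B)$ for $0\le t\le1$, for every log-concave probability measure $\mu$ and every symmetric convex set $B$ with $\mu(B)\le b<1$. Applying this to translates shows that every log-concave $Q$ satisfies (12).

*Theorem 3:* Let $(p,q)$ be admissible.

(a) If $\int(p^2/q)L^2<\infty$, then (10) and (11) hold.

(b) If $Q$ is reverse doubling, then $\operatorname{Var}\hat D=O(1/n+1/m)$ if and only if $\int p^2/q<\infty$. In that case (10) and (11) hold.

The hypotheses of [18, Th. 3] imply those of part (a). The power of $L$ in part (a) cannot be lowered.

*Theorem 4:* For every $d$ and $k$, there is a compactly supported pair $(p,q)$, with $q$ uniform on a set, having the following properties. It is $\mu$-regular for every $\mu>0$, and $\int(p^2/q)L^\eta<\infty$ for every $\eta<2$. Yet, along a sequence with $n=m$, we have $m\operatorname{Var}\hat D\to\infty$, and $(\hat D-\mathbb E\hat D)/(\operatorname{Var}\hat D)^{1/2}$ converges to a two-point law.

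### B. Centering at the Divergence

To center at $D$, we use a local smoothness condition modeled on [1]. For $f\in\{p,q\}$, let $f_r(x)$ be the average of $f$ over $B(x,r)$, and put

$$\delta_f(x,r)=\log\frac{f(x)}{f_r(x)}. \tag{13}$$

*Theorem 5:* Let $(p,q)$ be admissible. Suppose that $s>d/2$ and a measurable function $M\ge1$ satisfy $|\delta_f(x,r)|\le(M(x)r)^s$ for $f\in\{p,q\}$, $P$-almost every $x$, and $r\le1/M(x)$. Suppose also that

$$\int\Big(\frac{M^d}{\min(p,q)}\Big)^{1/2}(L+\log M)\,dP<\infty. \tag{14}$$

Then $\mathbb E\hat D-D=o(n^{-1/2}+m^{-1/2})$. Hence, under the conditions in Theorem 2(b), (10) holds for the mean-square error, and (11) holds with $D$ in place of $\mathbb E\hat D$.

## IV. EXAMPLES

*Gaussian pairs.* Let $P,Q$ be Gaussian with nonsingular covariances $\Sigma_P,\Sigma_Q$. Then $\int p^2/q<\infty$ exactly when $2\Sigma_Q-\Sigma_P$ is positive definite. By Theorem 3(b), this is necessary and sufficient for a variance of order $1/n+1/m$. The pair in [17, Fig. 2] satisfies the condition, and the pair in [17, Fig. 3] does not.

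For a Gaussian density with mean $\mu$ and covariance $\Sigma$, the ratio $f_r(x)/f(x)$ is the average of $\cosh(u^T\Sigma^{-1}(x-\mu))\exp(-u^T\Sigma^{-1}u/2)$ over $|u|\le r$. We may therefore take $s=2$ and $M=C(1+|x|)$. The same matrix condition gives (14), so Theorem 5 applies for $d\le3$.

*A shifted Gaussian.* For $P=\mathcal N(0,I)$ and $Q=\mathcal N((1,\dots,1),I)$, Zhao and Lai [18, Sec. VI] note that the variance rate is unknown, and their simulations show slower decay than for bounded ratios. Theorem 3 gives

$$\operatorname{Var}\hat D\sim\frac{d+\psi'(k)+\alpha}n+\frac{\beta e^d-1}m.$$

The rate is parametric, with a constant at least $e^d-1$ in the second term.

*Equal densities.* If $(p,p)$ is admissible and $m=n-1$, then $\nu(X_1)$ and $\rho_1$ have the same law, so $\mathbb E\hat D=0$. By Theorem 3(a), $\sqrt n\,\hat D$ converges in law to $\mathcal N(0,\psi'(k)+\alpha+\beta-1)$, in every dimension.

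## APPENDIX

Throughout, $(p,q)$ is admissible and $n,m$ are sufficiently large. Constants $C$ may depend on $p,q,d,k$. Constants $C_K$ may also depend on a truncation level $K$. Lebesgue measure is $\lambda$. We write $\nu^{(j)}$ and $\rho_i^{(j)}$ for the $j$-NN distances, and UI for "uniformly integrable."

### A. Auxiliary Results

Let $F$ be a symmetric square-integrable function of i.i.d. $Z_1,\dots,Z_N$, and $F'$ a square-integrable function of $Z_1,\dots,Z_{N-1}$. Orthogonal projection and the Efron–Stein inequality [4, Th. 3.1] give

$$N\operatorname{Var}\mathbb E[F\mid Z_N]\le\operatorname{Var}F\le N\,\mathbb E(F-F')^2. \tag{15}$$

Suppose that changing one argument changes $H(Z_1,\dots,Z_N)$ by at most $c$. The martingale differences of $H$ are then bounded by $c$, while those of $F$ have mean absolute value at most $2\mathbb E|F-F'|$. Hence

$$\operatorname{Var}H\le Nc^2,\qquad|\operatorname{Cov}(F,H)|\le2Nc\,\mathbb E|F-F'|. \tag{16}$$

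For a probability measure $\mu$ with a density and $0<u<1$, put

$$B^\mu_u(x)=\{y:\mu(B(x,|x-y|))\le u\}.$$

This is a closed ball of mass $u$. The first lemma is classical [16], [2].

*Lemma 1:* There is $\gamma=\gamma(d)$ such that, for every $y$:

(a) In any finite configuration, at most $\gamma k$ points are strictly closer to $y$ than to their $k$th nearest neighbor in the configuration.

(b) $\mu\{x:y\in B_u^\mu(x)\}\le\gamma u$.

*Proof:* Cover $\mathbb R^d$ by $\gamma$ cones with apex $y$ and angular diameter at most $\pi/3$. If $x,x'$ lie in one cone and $|x'-y|\le|x-y|$, then $x'\in B(x,|x-y|)$. For (a), apply this to the farthest qualifying point in each cone. For (b), let $|x-y|$ approach its supremum over the qualifying points of each cone. □

Put $\kappa(s)=(1+\log^+(1/s))e^{-s/8}$ and

$$\mathcal K_mf(y)=m\int\kappa\big(mQ(B(x,|x-y|))\big)f(x)\,Q(dx).$$

*Lemma 2:* We have $\|\mathcal K_mf\|_2\le C\|f\|_2$ and $\|\mathcal K_mf\|_2\le C\sqrt m\,\|f\|_1$. For fixed $f\in L^2(Q)$, the functions $(\mathcal K_mf)^2$ are UI under $Q$.

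*Proof:* For fixed $x$, the variable $Q(B(x,|x-Y|))$ is uniform. So the kernel, as a function of $y$, has $L^1$ norm at most $\int\kappa$ and $L^2$ norm at most $(m\int\kappa^2)^{1/2}$. Minkowski's inequality gives the second bound. Since $\kappa$ decreases, Lemma 1(b) bounds the integral of the kernel in $x$ by $\gamma\int\kappa$. Thus $\mathcal K_m$ is uniformly bounded on $L^1$ and $L^\infty$, and hence on $L^2$. For the last claim, write $f$ as a bounded function plus one of small $L^2$ norm. □

Choose $r_0\ge1$ such that $B(0,r_0)$ has mass at least $1/2$ under both $P$ and $Q$. Define

$$G(x)=L(x)+\max_{f\in\{p,q\}}\ \sup_{0<r\le2|x|+r_0}|\log f_r(x)|,\qquad\Lambda=1+\log^+\nu^{(k+1)}(0).$$

*Lemma 3:* Uniformly over measurable $0\le W\le1+w$,

$$\int WG^2dP\le C\Big(1+\int WL^2dP\Big). \tag{17}$$

Each moment of $\Lambda$ is bounded for large $m$, and

$$|\delta_q(x,r)|\le G(x)+C\Lambda\qquad\text{for }0<r\le\nu^{(k+1)}(x). \tag{18}$$

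For $j\le k+1$, both $\delta_q(X,\nu^{(j)}(X))$ and $\delta_p(X_1,\rho_1^{(j)})$ tend to zero in mean square.

*Proof:* We use the maximal inequality [12, Th. 2.19]: for Radon measures $\mu_1,\mu_2$ on $\mathbb R^d$,

$$\mu_1\Big\{x:\sup_r\frac{\mu_2(B(x,r))}{\mu_1(B(x,r))}>t\Big\}\le\frac{C\mu_2(\mathbb R^d)}t.$$

Let $d\mu=W\,dP$ and $s\ge1$. On $\{L\le s\}$, the density of $\mu$ with respect to each of $\lambda,P,Q$ is at most $2e^{2s}$. For $x$ in this set, the balls defining $G(x)$ lie in $B^*=B(0,(3+r_0)e^s)$. Apply the maximal inequality with $t=e^{(d+3)s}$ to the pairs $(\lambda,f\lambda)$ and $(f\lambda,\lambda|_{B^*})$. This gives

$$\mu\{G>(d+4)s\}\le\mu\{L>s\}+Ce^{-s}.$$

The same bound is trivial for $0<s<1$. Integration against $s\,ds$ proves (17).

For $t\ge2$, the event $\Lambda>t$ requires $m-k$ sample points with $1+\log^+|Y_j|>t$. Its probability is $O(t^{-\epsilon(m-k)})$ for fixed $m$. Since $\Lambda$ is nonincreasing in $m$, the moment claim follows.

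Bound (18) is immediate for $r\le2|x|+r_0$. Otherwise $Q(B(x,r))\ge1/2$, and $r\le|x|+\nu^{(k+1)}(0)$ forces $1\le r\le2\nu^{(k+1)}(0)$. Hence $|\log q_r(x)|\le C\Lambda$.

Finally, $\nu^{(j)}(X)\to0$ almost surely, so $\delta_q(X,\nu^{(j)}(X))\to0$ almost surely by Lebesgue's differentiation theorem. Bounds (17) and (18), with the monotonicity of $\Lambda$, supply a square-integrable dominating variable. The same argument applies to $\delta_p$, with the sample $X_2,\dots,X_n$. □

For the next lemma, fix $s,t>0$ and a probability measure $\mu$ with density $f$. Put $B=B^\mu_{s/N}(x)$, $B'=B^\mu_{t/N}(x')$, and

$$a_N=N\mu(B\cap B'),\qquad\iota_N=1\{x'\in B\},\qquad\iota_N'=1\{x\in B'\}.$$

Define $r_s$ by $v(r_s)=s$. For $z\in\mathbb R^d$, put

$$a=\lambda(B(0,r_s)\cap B(z,r_t)),\qquad\iota=1\{|z|\le r_s\},\qquad\iota'=1\{|z|\le r_t\}.$$

*Lemma 4:* Let $g$ be bounded and measurable. Let $\Phi$ be continuous in $a\in[0,s]$, with $|\Phi(a,\iota,\iota')|\le c(a+\iota+\iota')$. For $\mu$-almost every $x$,

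$$N\int\Phi(a_N,\iota_N,\iota_N')g(x')\,\mu(dx')\to g(x)\int\Phi(a,\iota,\iota')\,dz. \tag{19}$$

The left side is at most $c(\gamma st+s+\gamma t)\sup|g|$ in absolute value.

*Proof:* The bound follows from Fubini's theorem and Lemma 1(b).

Let $x$ be a Lebesgue point of $f$ and $gf$ with $f(x)>0$. Rescale by $x'=x+z(Nf(x))^{-1/d}$. The images of $N\mu$ and $Ng\mu$ converge to $\lambda$ and $g(x)\lambda$ in total variation on bounded sets. For fixed $z$, the rescaled radii of $B,B'$ therefore tend to $r_s,r_t$. So $(a_N,\iota_N,\iota'_N)\to(a,\iota,\iota')$ for almost every $z$.

Take $R>\max(r_s,r_t)$ and work in the new coordinates. For large $N$, we have $B\subset B(0,R)$, and every ball of radius $R$ inside $B(0,3R)$ has rescaled mass greater than $t$. If $|z|>2R$ and $B'$ met $B$, then $B'$ would contain such a ball, although its rescaled mass is $t$. The integrand thus vanishes for $|z|>2R$, and bounded convergence gives (19). □

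*Lemma 5:* Let $F=F_N$ be a function of $N$ i.i.d. variables, with $N^{-1}\operatorname{Var}F\to\sigma^2$. Let $D_jF$ be its change when the argument $z_j$ is replaced by $z_j'$. Suppose that, for a constant $c$:

(i) $|D_jF|\le c$ always.

(ii) For $i\ne j$ and all values of $z_j'$ and $(z_l)_{l\ne i}$, there is a number $b$ with $\mathbb E_{Z_i}|D_jF-b|\le c/N$.

Then $(F-\mathbb EF)/\sqrt N$ converges in law to $\mathcal N(0,\sigma^2)$.

*Proof:* The martingale differences $d_i$ of $F$ are bounded by $c$. By (ii), $\mathbb E_{Z_i}|D_jd_i|\le2c/N$ for $j<i$. So changing one argument changes the conditional variance $v_i=\mathbb E_{Z_i}d_i^2$ by at most $4c^2/N$. By (16), $\operatorname{Var}v_i\le16c^4/N$. Since $\sum_i\mathbb Ev_i=\operatorname{Var}F$, we get $N^{-1}\sum_iv_i\to\sigma^2$ in mean square. A martingale array whose increments tend uniformly to zero, and whose summed conditional variances tend in probability to a constant $\sigma^2$, has limit law $\mathcal N(0,\sigma^2)$ [10, Sec. 3.2]. □

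### B. A Truncated Estimator

Put $U(x)=mQ(B(x,\nu(x)))$ and $V_i=(n-1)P(B(X_i,\rho_i))$. By (13),

$$\hat D=\frac1n\sum_i\big[\log w(X_i)+\log U(X_i)-\log V_i+\delta_q(X_i,\nu(X_i))-\delta_p(X_i,\rho_i)\big]. \tag{20}$$

Whatever the center, $U/m$ and $V_i/(n-1)$ are $k$th uniform order statistics. Thus $U(X)$ is independent of $X$, and $V_i$ is independent of $X_i$. Their densities are at most $Cs^{k-1}e^{-s/2}$ and converge to that of a $\mathrm{Gamma}(k,1)$ variable $\zeta$, which we take independent of $X$. Recall that $\mathbb E\log\zeta=\psi(k)$ and $\operatorname{Var}\log\zeta=\psi'(k)$.

For $K\ge2$, let $A=A_K=\{1/K\le w\le K\}$, and let $\phi(s)$ be $\log s$ clipped to $[-\log K,\log K]$. Define

$$\hat D^K=\frac1n\sum_i[f_Y(X_i)-\phi(V_i)],\qquad f_Y(x)=1_A(x)\big[\log w(x)+\phi(U(x))\big]. \tag{21}$$

With $\mathbf Y=(Y_1,\dots,Y_m)$, set

$$S=\hat D-\mathbb E[\hat D\mid\mathbf Y],\qquad T=\mathbb E[\hat D\mid\mathbf Y]-\mathbb E\hat D.$$

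Define $S^K,T^K$ from $\hat D^K$ in the same way. If $\#B$ counts the $Y$'s in $B$, then

$$\phi(U(x))=-\log K+\int_{1/K}^K1\{\#B^Q_{s/m}(x)<k\}\frac{ds}s. \tag{22}$$

The analogous formula holds for $\phi(V_i)$. Put $\vartheta_K=\mathbb P(1/K<\zeta<K)$.

*Lemma 6:* The constants (4) and (5) are finite, $\alpha\ge0$, and $\beta>1$. For fixed $K'\ge K$,

$$m\operatorname{Cov}(T^K,T^{K'})\to c(K,K'):=\beta_{K,K'}\int_{A_K}w\,dP-\vartheta_K\vartheta_{K'}P(A_K)P(A_{K'}). \tag{23}$$

Here $\beta_{K,\infty}=\lim_{K'}\beta_{K,K'}$ exists, and both $\beta_{K,K}$ and $\beta_{K,\infty}$ tend to $\beta$ as $K\to\infty$. Also $n\mathbb E(S^K)^2\to\sigma_{1,K}^2$, where $\sigma_{1,K}^2\to\sigma_1^2$ as $K\to\infty$. The pair $(\sqrt nS^K,\sqrt mT^K)$ converges in law to independent centered normal variables with variances $\sigma_{1,K}^2$ and $c(K,K)$.

*Proof:*

*Step 1: A covariance expansion.* Let $\#$ count $N'\in\{N-1,N\}$ i.i.d. points $Z_l$ with law $\mu$. For $\iota\in\{0,1\}$, put $\chi_\iota(l)=1\{l+\iota<k\}$ and $\pi_\iota(s)=\mathbb E\chi_\iota(\mathrm{Poisson}(s))$. Let $\nabla$ be the forward difference. If $\mu(B)=u$, multilinear expansion gives

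$$\chi_\iota(\#B)=\sum_{I\subset\{1,\dots,N'\}}\mathbb E\nabla^{|I|}\chi_\iota(\mathrm{Bin}(N'-|I|,u))\prod_{l\in I}\big(1\{Z_l\in B\}-u\big).$$

Products over different index sets are uncorrelated. For the balls of Lemma 4, it follows that

$$\operatorname{Cov}(\chi_\iota(\#B),\chi_{\iota'}(\#B'))=\sum_{j=1}^{N'}c_{N,j}(a_N-st/N)^j,$$

where

$$c_{N,j}=N^{-j}\binom{N'}j\,\mathbb E\nabla^j\chi_\iota(\mathrm{Bin}(N'-j,s/N))\;\mathbb E\nabla^j\chi_{\iota'}(\mathrm{Bin}(N'-j,t/N)).$$

We have $|c_{N,j}|\le4^j/j!$ and $c_{N,j}\to\pi_\iota^{(j)}(s)\pi_{\iota'}^{(j)}(t)/j!$. The covariance therefore equals

$$\Phi_{\iota,\iota'}(a_N)-\frac{st}N\pi'_\iota(s)\pi'_{\iota'}(t)+o(1)\Big(a_N+\frac1N\Big), \tag{24}$$

where

$$\Phi_{\iota,\iota'}(a)=\sum_{j\ge1}\frac{a^j}{j!}\pi_\iota^{(j)}(s)\pi_{\iota'}^{(j)}(t). \tag{25}$$

The $o(1)$ is uniform in $x,x'$, and it is bounded for $s,t$ in a compact interval. Letting $N\to\infty$ with the overlap fixed shows that (25) is the corresponding covariance for Poisson counts with means $s,t$ and overlap $a$.

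*Step 2: The second sample.* Up to a constant, $T^K=\int_A\phi(U(x))P(dx)$. Insert (22) and (24), and apply Lemma 4 with $\mu=Q$, $N=m$, and $g=w1_{A_{K'}}$. The bound in that lemma justifies integration over $x,s,t$. Since $-\pi_0'$ is the density of $\zeta$, we obtain (23) with

$$\beta_{K,K'}=\int_{1/K}^K\int_{1/K'}^{K'}\int\Phi_{0,0}(a)\,dz\,\frac{dt}t\frac{ds}s.$$

*Step 3: The first sample.* Take $\mu=P$, $N=n-1$, and $(x,x')=(X_1,X_2)$, and let $\#$ count $X_3,\dots,X_n$. Then

$$I_1:=1\{V_1>s\}=\chi_{\iota_N}(\#B),\qquad I_2:=1\{V_2>t\}=\chi_{\iota_N'}(\#B').$$

Given $X_1,X_2$, the mean of $I_1$ is a constant minus $\iota_N\,\mathbb P(\mathrm{Bin}(n-2,s/N)=k-1)$. This probability tends to $-\pi_0'(s)$. The mean of $I_2$ has the same form. By Lemma 4, $N\operatorname{Cov}(\iota_N,\iota_N')\to\int\iota\iota'\,dz$. Also, $\iota_N=\iota_N'=0$ with probability tending to one. Adding the covariance of the conditional means to the mean of the conditional covariance (24) gives

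$$N\operatorname{Cov}(I_1,I_2)\to\int J\,dz-st\,\pi_0'(s)\pi_0'(t),\qquad J=\Phi_{\iota,\iota'}(a)+\iota\iota'\pi_0'(s)\pi_0'(t).$$

Consequently,

$$\frac1n\operatorname{Var}\sum_i\phi(V_i)\to\alpha_K:=\operatorname{Var}\phi(\zeta)-\vartheta_K^2+\int_{1/K}^K\int_{1/K}^K\int J\,dz\,\frac{dt}t\frac{ds}s.$$

Next, $N\mathbb E[\iota_N'\mid X_1]\to t$ boundedly almost surely, by Lemma 4. Hence $N\operatorname{Cov}(f(X_1),I_2)\to0$ uniformly over $|f|\le1$. As $V_1$ is independent of $X_1$, we conclude that

$$\frac1n\operatorname{Cov}\Big(\sum_if(X_i),\sum_i\phi(V_i)\Big)\to0\quad\text{uniformly over }|f|\le1.$$

A sample point $y$ can affect $f_Y(x)$ only if $x\in A$ and $y\in B^Q_{K/m}(x)$. By Lemma 1(b),

$$P\{x\in A:y\in B^Q_{K/m}(x)\}\le\gamma K^2/m. \tag{26}$$

By (16), $\int f_Y\,dP$ and $\int f_Y^2\,dP$ thus have variances $O(1/m)$. Combining these facts gives, in $L^1$,

$$n\mathbb E[(S^K)^2\mid\mathbf Y]\to\sigma_{1,K}^2:=\operatorname{Var}\big[1_A(X)(\log w(X)+\phi(\zeta))\big]+\alpha_K. \tag{27}$$

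*Step 4: The constants.* Since $\pi_1-\pi_0=\pi_0'$,

$$J=\mathbb E\Big[\big(\chi_\iota(\Pi(B(0,r_s)))-\pi_0(s)\big)\big(\chi_{\iota'}(\Pi(B(z,r_t)))-\pi_0(t)\big)\Big].$$

Let $s\le t$. The second factor has second moment at most $4\pi_0(t)$. The first is bounded by one, and its second moment is at most $s$ when $\iota=0$. Furthermore, $J$ vanishes outside a set of $z$ of volume $2^dt$, and $\iota=1$ on a set of volume $s$. Thus

$$\int|J|\,dz\le2\sqrt{\pi_0(t)}\,\big(2^dt\sqrt s+s\big).$$

This is integrable against $ds\,dt/(st)$ on $s\le t$. The case $t\le s$ is symmetric, and the same bound holds for $\Phi_{0,0}(a)$.

The identity $\log u-\psi(k)=\int_0^\infty(1\{u>s\}-\pi_0(s))\,ds/s$ and Fubini's theorem identify the untruncated integrals of $J$ and $\Phi_{0,0}(a)$ with the integrals in (4) and (5). Dominated convergence gives $\alpha_K\to\alpha$, so $\alpha\ge0$, along with all the stated limits in $K$ and $K'$.

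To show $\beta>1$, put $y_1=0$ and $\ell_s=\lambda(\bigcap_{i\le j}B(y_i,r_s))$. By translation invariance, $\int a^jdz=\int\ell_s\ell_t\,dy_2\cdots dy_j$. Then (25) gives

$$\beta_{K,K}=\sum_{j\ge1}\frac1{j!}\int\Big(\int_{1/K}^K\pi_0^{(j)}(s)\,\ell_s\frac{ds}s\Big)^2dy_2\cdots dy_j.$$

The first term is $\vartheta_K^2\to1$. For $j=2$, the inner integral converges to a function $H(y_2)$ with $\int H=\int_0^\infty s\pi_0''(s)\,ds=1$. By Fatou's lemma, $\beta\ge1+\frac12\int H^2>1$.

*Step 5: Normality.* We apply Lemma 5. In each case, $b$ is the value of $D_jF$ with point $i$ deleted and all normalizations unchanged.

First take $F=m\int_A\phi(U)\,dP$. Condition (i) follows from (26). A center $x\in A$ contributes to $D_jF-b$ only if $B^Q_{K/m}(x)$ contains $Y_i$ and one of $y_j,y_j'$. The first event has probability $K/m$, so (26) gives (ii).

Now fix $\mathbf Y$ and take $F=n\hat D^K$. Condition (i) follows from Lemma 1(a). For (ii), write $B(z)=B^P_{K/(n-1)}(z)$ and consider the contribution of each summand to $D_jF-b$.

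- Summand $i$ contributes only if $B(X_i)$ contains $z_j$ or $z_j'$.
- Summand $j$ contributes only if $X_i\in B(z_j)\cup B(z_j')$.
- Any other summand $l$ contributes only if $X_i\in B(z_l)$ and, in addition, $z_j$ or $z_j'$ is strictly closer to $z_l$ than its $k$th neighbor among the points with indices outside $\{i,j,l\}$. The latter condition does not involve $X_i$, and holds for at most $2\gamma k$ indices.

Each contribution is bounded by $C_K$. Each event involving $X_i$ has probability at most $C_K/n$, by Lemma 1(b) in the first case. So (ii) holds uniformly in $\mathbf Y$.

Apply Lemma 5 along subsequences on which (27) holds almost surely. This shows that the conditional characteristic function of $\sqrt nS^K$ given $\mathbf Y$ converges in probability to that of $\mathcal N(0,\sigma_{1,K}^2)$. Since $T^K$ is a function of $\mathbf Y$, joint convergence follows. □

### C. Proof of Theorem 1

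By (20) and Lemma 3, $\hat D$ is square integrable and $\mathbb E\hat D\to D$. Also $\operatorname{Var}\hat D=\mathbb ES^2+\tau_m$, where $\tau_m=\mathbb ET^2$ and $T$ is the centered version of $d\int\log\nu\,dP$.

*Step 1: Proof of (7).* Write

$$\hat D-\hat D^K=\frac1n\sum_i\big[R_q(X_i,\nu(X_i))-R_p(X_i,\rho_i)\big].$$

Here, with $u=mQ(B(x,r))$ and $u'=(n-1)P(B(x,r))$,

$$R_q(x,r)=1_{A^c}(x)\log w(x)+\log u-1_A(x)\phi(u)+\delta_q(x,r),$$

$$R_p(x,r)=\log u'-\phi(u')+\delta_p(x,r).$$

Lemma 3 and the density bounds for order statistics give, for $j\in\{k,k+1\}$,

$$\lim_{K\to\infty}\limsup_{n,m}\mathbb E\big[R_q(X,\nu^{(j)}(X))^2+R_p(X_1,\rho_1^{(j)})^2\big]=0. \tag{28}$$

Given $\mathbf Y$, the terms $R_q$ are i.i.d. Their sum therefore has mean conditional variance at most $n\mathbb ER_q(X,\nu(X))^2$.

Deleting $X_n$ from $\sum_iR_p(X_i,\rho_i)$ removes one term and changes at most $\gamma k$ others. Term $i$ changes only if $X_n$ is among the $k$ nearest neighbors of $X_i$, and its radius then becomes $\rho_i^{(k+1)}$. Given $X_i$ and its ordered neighbor distances, this event has probability $k/(n-1)$. By (15) and Cauchy–Schwarz,

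$$\frac1n\operatorname{Var}\sum_iR_p(X_i,\rho_i)\le C\sum_{j=k}^{k+1}\mathbb ER_p(X_1,\rho_1^{(j)})^2.$$

Hence

$$\lim_{K\to\infty}\limsup_{n,m}\,n\,\mathbb E(S-S^K)^2=0. \tag{29}$$

Together with Lemma 6, this proves (7).

*Step 2: The lower bound in (8).* Let $\Delta/m$ and $\Delta^K/m$ be the increases in $d\int\log\nu\,dP$ and $\int_A\phi(U)\,dP$ when $Y_m$ is deleted, keeping the factor $m$ in $U$. By (26), $0\le\Delta^K\le C_K$. The rank argument of Step 1 gives

$$\mathbb E|\Delta-\Delta^K|\le k\,\mathbb E\big|R_q(X,\nu^{(k+1)}(X))-R_q(X,\nu(X))\big|.$$

By (28),

$$\lim_{K\to\infty}\limsup_m\mathbb E|\Delta-\Delta^K|=0. \tag{30}$$

By (16), $m|\operatorname{Cov}(T-T^{K'},T^K)|\le C_K\mathbb E|\Delta-\Delta^{K'}|$. Thus (23) and (30) give $m\operatorname{Cov}(T,T^K)\to c(K,\infty):=\lim_{K'}c(K,K')$. For fixed $K$, it follows that

$$m\tau_m=m\mathbb E(T-T^K)^2+2c(K,\infty)-c(K,K)+o(1).$$

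As $K\to\infty$, we have $2c(K,\infty)-c(K,K)\to\sigma_2^2$. This includes the case $\sigma_2^2=\infty$, because $2\beta_{K,\infty}-\beta_{K,K}\to\beta>0$. The lower bound follows. The same identity shows that, when $\sigma_2^2<\infty$,

$$m\tau_m\to\sigma_2^2\iff\lim_{K\to\infty}\limsup_m\,m\,\mathbb E(T-T^K)^2=0. \tag{31}$$

*Step 3: Comparison with $h_m$.* Let $\#$ count $Y_1,\dots,Y_{m-1}$. A radius $r$ is at least the old $k$-NN distance and less than the new one exactly when $Y_m\in B(x,r)$ and $\#B(x,r)=k-1$. Therefore

$$\Delta=d\,m\int\!\!\int_{|x-Y_m|}^\infty1\{\#B(x,r)=k-1\}\frac{dr}r\,P(dx). \tag{32}$$

Put $b_m(u)=\binom{m-1}{k-1}u^{k-1}(1-u)^{m-k}$. For $m\ge4k$, we have $b_m(u)\le C(1-u)^{m/2}$. Minkowski's inequality applied to (32), followed by (15), gives

$$\mathbb E[\Delta^4\mid Y_m=y]^{1/4}\le Ch_{\lceil m/8\rceil}(y),\qquad m\tau_m\le C\|h_{\lceil m/8\rceil}\|_2^2. \tag{33}$$

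*Step 4: The upper bound in (8).* Let $\nu'(x)$ be the 1-NN distance to $Y_1,\dots,Y_{m-1}$, so that $\nu'\le\nu^{(k+1)}$. Then

$$h_m(y)=m\int\mathbb E\Big[d\log^+\frac{\nu'(x)}{|x-y|}\Big]P(dx).$$

Put $r=|x-y|$, $s=mQ(B(x,r))$, and $U'=mQ(B(x,\nu'))$. The event $\nu'>r$ has probability at most $e^{-s/2}$. On this event, (18) gives

$$d\log\frac{\nu'}r=\log\frac{U'}s+\delta_q(x,\nu')-\delta_q(x,r)\le\log^+\frac{U'}s+2G(x)+C\Lambda. \tag{34}$$

The right side has root mean square at most $C(1+\log^+(1/s))G(x)$. By Cauchy–Schwarz,

$$h_m\le C\,\mathcal K_m(wG). \tag{35}$$

Apply the first bound of Lemma 2 on $\{w\le m\}$ and the second on $\{w>m\}$:

$$\|h_m\|_2^2\le C\int_{w\le m}wG^2dP+Cm\Big(\int_{w>m}G\,dP\Big)^2\le C\int\min(w,m)G^2dP.$$

Now (17) and (33) give the upper bound, which tends to zero by dominated convergence. □

Steps 3 and 4 apply unchanged when $x$ is restricted to a Borel set $E$. With $C$ independent of $E$, they give

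$$m\operatorname{Var}\Big(d\int_E\log\nu\,dP\Big)\le C\Big(1+\int_E\min(w,m)L^2dP\Big). \tag{36}$$

### D. Proof of Theorem 2

By (32),

$$h_{m,k}(y):=\mathbb E[\Delta\mid Y_m=y]=d\int\!\!\int_{|x-y|}^\infty m\,b_m(Q(B(x,r)))\frac{dr}r\,P(dx).$$

In particular, $h_{m,1}=h_m$.

*Step 1: Convergence in $L^1(Q)$.* Take $k=1$ for this step. By (22),

$$\mathbb E[\Delta^K\mid Y_m=y]=\int_{1/K}^K(1-s/m)^{m-1}\,mP\{x\in A:y\in B^Q_{s/m}(x)\}\frac{ds}s.$$

By Lemma 4 with $\Phi=\iota'$, this converges boundedly, $Q$-almost everywhere, to $(e^{-1/K}-e^{-K})w(y)1_A(y)$. Letting $K\to\infty$ and using (30) gives $\|h_m-w\|_1\to0$. By Vitali's theorem, $h_m$ converges in $L^2(Q)$ if and only if the $h_m^2$, for large $m$, are UI.

*Step 2: A mixture identity.* For $k\ge2$ and $0<u\le1$, multiply $m(1-u)^{m-1}$ by

$$1=u^{k-1}\sum_{j\ge0}\binom{j+k-2}j(1-u)^j.$$

This gives weights $\omega_l\ge0$, depending on $m$ and $k$, such that

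$$m(1-u)^{m-1}=\sum_{l\ge m}\omega_l\,l\,b_l(u),\qquad h_m=\sum_{l\ge m}\omega_lh_{l,k}. \tag{37}$$

Each $l\,b_l$ is a probability density with mean $k/(l+1)$, so $\sum_l\omega_l=1$. For $k=1$, take $\omega_m=1$. Integrating the first identity against $u^{-s}$ and using Jensen's inequality gives

$$\sum_l\omega_ll^s\le Cm^s\qquad(0\le s\le1/2). \tag{38}$$

*Step 3: Part (a).* By (7), the variance bound is equivalent to $\tau_m=O(m^{-\theta})$; for one direction, take $n=m$. Sufficiency then follows from (33).

Conversely, $\mathbb E[T\mid Y_m]$ equals a constant minus $h_{m,k}(Y_m)/m$. The mean $\mathbb E\Delta$ is bounded, by (30) and $\Delta^K\le C_K$. So (15) gives $\|h_{l,k}\|_2\le C+(l\tau_l)^{1/2}\le Cl^{(1-\theta)/2}$ for large $l$. Now use (37) and (38).

*Step 4: Sufficiency in part (b).* Suppose that $h_m$ converges in $L^2(Q)$. Then $w\in L^2(Q)$, so $\sigma_2^2<\infty$. Arguing as for (33), but from (22), we get for $K<m$

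$$\mathbb E[(\Delta^K)^4\mid Y_m=y]^{1/4}\le Cm\int\!\!\int_{mQ(B(x,|x-y|))}^\infty e^{-s/8}\frac{ds}s\,P(dx)\le C\,\mathcal K_mw(y). \tag{39}$$

The constant does not depend on $K$. If $\mathbb E[Z^4\mid Y_m]^{1/4}\le H(Y_m)$, then for all $t,u>0$,

$$\mathbb E[Z^21\{|Z|>t\}]\le\int_{H>u}H^2dQ+u^4/t^2.$$

By (33), (39), and Lemma 2, the variables $(\Delta-\Delta^K)^2$ are therefore UI, jointly in large $m$ and $K<m$. Thus (30) also holds for second moments. By (15), $m\mathbb E(T-T^K)^2\le\mathbb E(\Delta-\Delta^K)^2$. Now (31) and (7) give (10).

*Step 5: Necessity in part (b).* Taking $n=m$ in (7) and (10) gives $m\tau_m\to\sigma_2^2$, so both sides of (31) hold. By (15),

$$\big\|h_{m,k}-\mathbb E[\Delta^K\mid Y_m=\cdot\,]\big\|_2^2\le m\mathbb E(T-T^K)^2+\big(\mathbb E|\Delta-\Delta^K|\big)^2.$$

Given $\varepsilon>0$, (30) and (31) provide a $K$ such that, for all large $m$, $h_{m,k}$ is within $\varepsilon$ in $L^2(Q)$ of a function bounded by $C_K$. By (37), the same is true of $h_m$. So the $h_m^2$ are UI, and Step 1 gives convergence in $L^2(Q)$.

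*Step 6: Part (c).* By Lemma 6, (29), and (31), the pair $(\sqrt nS,\sqrt mT)$ converges in law to independent centered normal variables with variances $\sigma_1^2$ and $\sigma_2^2$. This gives (11) along every sequence on which $n/(n+m)$ converges in $[0,1]$, and hence in general. □

### E. Proof of Theorem 3

For (a), (17) with $W=w$ gives $wG\in L^2(Q)$. By (35) and Lemma 2, the $h_m^2$ are UI, and Theorem 2 applies.

For (b), necessity follows from Theorem 1. For sufficiency, use the notation of (34). On $\{\nu'>r,\ U'\le bm\}$, condition (12) gives

$$\log(\nu'/r)\le C\big(1+\log^+(U'/s)\big).$$

The event $\{\nu'>r,\ U'>bm\}$ has probability at most $\min(e^{-s/2},e^{-bm/2})\le e^{-s/4-bm/4}$, and there we use (34). Cauchy–Schwarz on each event gives

$$h_m\le C\,\mathcal K_mw+Ce^{-bm/8}\,\mathcal K_m(wG).$$

By Lemma 2, the squares of the first term are UI. The second term has $L^2(Q)$ norm at most $C\sqrt m\,e^{-bm/8}\int G\,dP\to0$. Again Theorem 2 applies. □

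### F. Proof of Theorem 4

For $j\ge j_0$, with $j_0$ large, put

$$m_j=\lceil\exp(e^{j^2})\rceil,\qquad p_j=\frac{\sqrt{j!/m_j}}{\log m_j}.$$

Let $B_j$ be the ball of volume $1/m_j$ centered at $(2^{-j},0,\dots,0)$. Its distance from the other balls is at least $2^{-j-2}$. Add one more ball, of volume $1-\sum_j1/m_j$, at distance at least one from all of them. Let $q=1$ on the union. Let $p$ be constant on each ball, with $P(B_j)=p_j$ and the remaining mass on the added ball.

On $B_j$, we have $w=p_jm_j\in[1,m_j]$ and $L\le C\log m_j$. For $0\le\eta\le2$,

$$\int_{B_j}wL^\eta dP\le C\,j!\,(\log m_j)^{\eta-2}.$$

This is summable when $\eta<2$. All moments of $L(X)$ are finite. Since $p$ and $q$ are square integrable with compact support, Cauchy–Schwarz shows that $\log|X_1-X_2|$ and $\log|X_1-Y_1|$ also have all moments. So the pair is $\mu$-regular for every $\mu$.

Take $n=m=m_j$. By Theorem 1, $\mathbb ES^2=O(1/m)$. By (36), the part of $T$ coming from $x\notin B_j$ has variance at most

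$$\frac Cm\Big(1+\sum_{i<j}i!+m\sum_{i>j}p_i\log^2m_i\Big)=o(j!/m).$$

Let $\mathcal E$ be the event that $B_j$ contains fewer than $k$ of the $Y$'s. Then $\mathbb P(\mathcal E)\to\pi_0(1)\in(0,1)$. Let $x\in B_j$. On $\mathcal E$, we have $2^{-j-2}\le\nu(x)\le C$, so $\log(mv(\nu(x)))=\log m+O(j)$. Off $\mathcal E$, we have $U(x)\le mv(\nu(x))\le2^d$. Consequently,

$$\frac1{p_j\log m}\int_{B_j}\log(mv(\nu))\,dP-1_{\mathcal E}\to0\quad\text{in mean square}.$$

Since $p_j\log m=\sqrt{j!/m}$, we obtain

$$\sqrt{m/j!}\,(\hat D-\mathbb E\hat D)-\big(1_{\mathcal E}-\mathbb P(\mathcal E)\big)\to0\quad\text{in mean square}.$$

Both conclusions follow. □

### G. Proof of Theorem 5

We have $\mathbb E\log U=\psi(k)+\log m-\psi(m+1)=\psi(k)+O(1/m)$, and likewise $\mathbb E\log V_1=\psi(k)+O(1/n)$. By (20), it remains to bound the terms $\delta_q$ and $\delta_p$.

Fix $x$ and put $t=UM^d/(mq)$, with all functions evaluated at $x$. If $\nu\le1/M$, then $q_\nu\ge q/e$, so $(M\nu)^d\le\min(1,Ct)$. If $\nu>1/M$, comparison with $B(x,1/M)$ gives

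$$t\ge v(1)/e,\qquad\frac q{e(M\nu)^d}\le q_\nu\le\frac{M^d}{v(1)}.$$

Since $\nu(x)\le|x|+\nu(0)$, in both cases

$$|\delta_q(x,\nu)|\le C\min(1,t)^{s/d}(L+\log M)\Lambda.$$

The moments of $U$ and $\Lambda$ are bounded, so

$$\sqrt m\,\mathbb E|\delta_q(x,\nu)|\le C(L+\log M)\min\big\{(M^d/q)^{1/2},\ m^{1/2-s/d}(M^d/q)^{s/d}\big\}.$$

By (14) and dominated convergence, the $P$-integral of the right side tends to zero. The same argument gives $\sqrt n\,\mathbb E|\delta_p(X_1,\rho_1)|\to0$. □
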